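# The Price of Symmetric Initialization in the Certification of the Dual Fast Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard iteration bound of the dual fast gradient method for a parametric convex program is governed by the worst case distance between the initial iterate and the Lagrange multipliers. If the parameter is the right hand side of $m$ equality constraints, the multipliers are negative subgradients of the value function. This suggests an affine initialization with a symmetric gain matrix. For strongly convex quadratic costs and compact convex parameter sets, we determine by what factor this restriction can inflate the bound, compared with the best unrestricted affine initialization. The largest factor is of exact order $\sqrt m$, already for Euclidean projection problems whose bound cannot be improved by preconditioning. The factor is at most 3 on ellipsoids and at most 4 on rectangular boxes. It is of order $\sqrt{\log m}$ on the worst parallelotopes and of order $\sqrt{m/\log m}$ on the unit simplex. Over the linear images of any centrally symmetric set, the worst factor is the type 2 constant of the set, up to a factor $O(\log^2 m)$.

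**Keywords** Fast Gradient Method · Certification · Affine Initialization · Convex Geometry

## 1 Introduction

**Motivation** An embedded optimizer has to finish in a fixed time, whatever data it receives. For first order methods, one computes offline an iteration count that suffices for all parameters in a given set and runs that many iterations online. For the fast gradient method applied to a Lagrange dual, the count is essentially proportional to the worst case distance between the initial iterate and a multiplier. An initial iterate that is affine in the parameter is attractive, as it costs one matrix-vector product.

Which affine maps need to be considered? If the parameter is the right hand side of the relaxed constraints, the multiplier is a negative subgradient of the value function. Its Jacobian is symmetric wherever it exists, and so is every gain obtained by linearization or by averaging sensitivities. One may expect that a symmetric gain is also nearly optimal over the whole parameter set. We show that this depends on the shape of the set.

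**Problem Setup and Previous Work** Following Richter et al (2013), we consider

$$f^*(b)\triangleq\min\Big\{\tfrac12x^THx+g^Tx \;\Big|\; Ax=b,\ x\in\mathbb X\Big\},\tag{1}$$

where $H\succ0$, $A\in\mathbb R^{m\times n}$ and $\mathbb X\subseteq\mathbb R^n$ is closed and convex. The parameter $b$ ranges over a compact convex set $B$, and the dual iteration starts at $\lambda_0(b)=Kb+c$.

Richter et al (2013) analyze the resulting distance to the multipliers under the hypothesis $K=K^T$ (their Theorem 3). They close by asking for affine maps that make this distance small. We ask how much is lost by searching among symmetric gains only. We are not aware of earlier bounds on this loss.

**Contribution and Outline** We call the worst ratio between the best symmetric and the best unrestricted distance, taken over programs (1) with any number of variables, the *price of symmetry* of $B$. The main cases are as follows.

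| Parameter set in $\mathbb R^m$ | Price of symmetry |
|---|---|
| any ellipsoid | at most 3 |
| any rectangular box | at most 4 |
| worst parallelotope | $\Theta(\sqrt{\log m})$ |
| unit simplex, unit 1-norm ball | $\Theta(\sqrt{m/\log m})$ |
| worst simplex, worst convex body | $\Theta(\sqrt m)$ |

These results concern the certified bound, rather than the iteration at which an accuracy is first reached.

Section 2 recalls this bound and the tools we need, and Section 3 gives the definitions. Section 4 states and proves the main theorem. The proof reduces the question to one about skew-symmetric matrices (Section 4.1), derives upper and lower bounds (Sections 4.2 and 4.3), and treats the unit simplex separately (Section 4.4). Section 5 discusses limitations and open questions.

## 2 Review and Related Work

**Notation** We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,N\rangle=\operatorname{tr}M^TN$. The *skew part* of $N$ is $(N-N^T)/2$. A convex body is a compact convex set with nonempty interior. For a body $D=-D$, the norm with unit ball $D$ is $\|\cdot\|_D$ and the support function is $\sigma_D$. The unit $p$-norm ball is $B_p$, and the unit simplex is $S_m=\operatorname{conv}\{0,e_1,\dots,e_m\}$. The vector $\xi$ is standard Gaussian. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

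**Iteration Bound** The dual function of (1) is

$$d(\lambda;b)=\min_{x\in\mathbb X}\ \tfrac12x^THx+g^Tx+\lambda^T(Ax-b).$$

Its gradient is $Ax^*(\lambda)-b$, where $x^*(\lambda)$ is the minimizer. Let $\Lambda^*(b)$ be the set of maximizers of $d(\cdot\,;b)$, and put

$$\Delta(K,c)\triangleq\sup_{b\in B}\ \operatorname{dist}\big(Kb+c,\Lambda^*(b)\big).$$

By Richter et al (2013, Theorems 2 and 7), the fast gradient method attains dual accuracy $\epsilon$ for all $b\in B$ after

$$\max\Big\{\Big\lceil2\,\Delta(K,c)\sqrt{L^*/\epsilon}-2\Big\rceil,\,0\Big\},\qquad L^*=\|AH^{-1/2}\|^2,\tag{2}$$

iterations. Up to two iterations, this bound is proportional to $\Delta(K,c)$.

**Tools** We use the following known results. Proofs of F2–F4 can be found in Pisier (1989).

- **F1** (John; Jung) Every body $D=-D$ in $\mathbb R^m$ satisfies $\mathcal E\subseteq D\subseteq\sqrt m\,\mathcal E$ for some centered ellipsoid $\mathcal E$. A set of diameter $\delta$ lies in a Euclidean ball of radius $\delta/\sqrt2$.
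- **F2** (Kashin 1977) On some subspace of $\mathbb R^m$ of dimension $\lfloor m/2\rfloor$ one has $\sqrt m\,\|y\|\lesssim\|y\|_1$.
- **F3** (Figiel and Tomczak-Jaegermann 1979; Pisier) For every body $D=-D$ in $\mathbb R^k$, $k\ge2$, there is a matrix $U\succ0$ with $\mathbb E\|U\xi\|_D\cdot\mathbb E\,\sigma_D(U^{-1}\xi)\lesssim k\log k$.
- **F4** (Pajor and Tomczak-Jaegermann 1986) Every such body has a central section of dimension at least $k/2$ on which $\|y\|\lesssim k^{-1/2}\,\mathbb E\,\sigma_D(\xi)$.
- **F5** (Kővári et al 1954) A $q\times q$ zero-one matrix without a $k\times k$ submatrix of ones has at most $2q^{2-1/k}+kq$ ones.

**Related Work** Patrinos and Bemporad (2014) bound multipliers over a parameter set, and Giselsson and Boyd (2015) study the choice of the dual metric. Ranjan and Stellato (2024) verify first order methods for given sets of initial iterates.

The closest results we know of belong to approximation theory. Brudnyi and Kalton (2000) study how polynomial approximation on convex bodies depends on the dimension, and relate this to the type of the underlying norm. Kaire and Prymak (2023) bound the cost of requiring a quadratic approximant to be convex. Both measure errors in function values. Here a gradient is approximated, and the competing affine map need not be a gradient.

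Our quantity $\alpha_B$ below is the least uniform norm of a primitive of a constant two-form. Estimating such norms by closed curves is classical (see Sikorav 2005). Our task is to compare arbitrary primitives with affine ones, and several techniques for this are adapted from linear operator theory:

- Theorem 3 is a skew-symmetric instance of a splitting argument for bilinear forms (cf. Pisier and Shlyakhtenko 2002).
- Theorem 4 uses Gaussian rounding and power series, as in the proofs of Grothendieck's inequality by Rietz (1974) and Krivine (1979).
- Theorem 5 parallels the extension theorem of Maurey (1974).
- The subspaces in Section 4.3 are the familiar obstructions to extending Hilbert space valued operators, and the halving argument there is in the spirit of Milman and Pisier (1986).

## 3 Definitions and Assumptions

**Assumption 1** *The parameter set $B\subset\mathbb R^m$ is a convex body, and $m\ge2$.*

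**Assumption 2** *For every $b\in B$, program (1) is feasible, strong duality holds and $\Lambda^*(b)\neq\emptyset$.*

Parameter sets without interior points are covered in Remark 2.

**Definition 1 (Price of Symmetry)** *Let $\Delta_{\rm aff}$ be the infimum of $\Delta(K,c)$ over all $(K,c)$, and let $\Delta_{\rm sym}$ be the infimum subject to $K=K^T$. The price of symmetry $\kappa(B)$ is the least $\kappa\ge1$ such that $\Delta_{\rm sym}\le\kappa\,\Delta_{\rm aff}$ for all programs (1) that satisfy Assumption 2 and have $\Delta_{\rm aff}<\infty$. We put $\bar\kappa(B)=\sup_C\kappa(CB)$, where $C$ ranges over the invertible matrices.*

Preconditioning the dual replaces $B$ by a linear image, so $\bar\kappa(B)$ is a guarantee that holds under every preconditioner.

**Definition 2 (Type 2 Constant)** *For $B=-B$, the Gaussian type 2 constant $\tau(B)$ is given by*

$$\tau(B)^2=\max\big\{\mathbb E\|\Sigma^{1/2}\xi\|_B^2\ \big|\ \Sigma\in\operatorname{conv}\{bb^T\mid b\in B\}\big\}.$$

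It is invariant under invertible linear maps.

**Definition 3 (Potential)** *Let $W=-W^T$. A function $F:B\to\mathbb R$ is an $a$-potential for $W$ if*

$$\big|F(b')-F(b)+(b'-b)^TWb\big|\le a\,\|b'-b\|\qquad\text{for all }b,b'\in B.\tag{3}$$

*The infimum of all $a$ for which an $a$-potential exists is $\alpha_B(W)$. Furthermore,*

$$\beta_B(W)\triangleq\min\Big\{\max_{b\in B}\|Nb+c\|\ \Big|\ N\text{ has skew part }W,\ c\in\mathbb R^m\Big\},\tag{4}$$

$$\gamma(B)\triangleq\sup_{W\ne0}\frac{\beta_B(W)}{\alpha_B(W)},\qquad\bar\gamma(B)\triangleq\sup_{C\text{ invertible}}\gamma(CB).$$

Translating $B$ changes neither $\alpha_B$ nor $\beta_B$, since linear functions can be added to $F$. The ratio $\gamma$ is also invariant under orthogonal maps. If $F$ is an $a$-potential on $B$ and $s>0$, then $s^2F(\cdot/s)$ is an $sa$-potential on $sB$.

## 4 Determining the Price of Symmetry

**Theorem 1** *Under Assumptions 1 and 2, the following statements hold.*

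- **S1** *Every $B$ satisfies $\kappa(B)\le1+2\sqrt{2m}$, and some simplex satisfies $\kappa(B)\gtrsim\sqrt m$.*
- **S2** *Ellipsoids satisfy $\kappa(B)\le3$, and rectangular boxes satisfy $\kappa(B)\le4$.*
- **S3** *If $B=-B$, then $\tau(B)/\log^2m\lesssim\bar\kappa(B)\le1+8\tau(B)$.*
- **S4** *We have $\bar\kappa(B_p)\asymp m^{1/p-1/2}$ for $1\le p\le2$, and $\bar\kappa(B_p)\asymp\sqrt{\min\{p,\log m\}}$ for $2\le p\le\infty$.*
- **S5** *If $S_m\subseteq B\subseteq B_1$, then $\kappa(B)\asymp\sqrt{m/\log m}$.*

*All lower bounds remain valid if only programs with $H=I$, $\mathbb X=\mathbb R^n_+$, $AA^T=2I$ and unique multipliers are allowed.*

The proof is assembled at the end of Section 4.4.

### 4.1 Reduction to Skew-Symmetric Matrices

We begin with three elementary estimates. Write $\tilde B=(B-B)/2$.

**Lemma 1** *Let $W=-W^T$.*

*(i) If $F$ is continuously differentiable, then $\alpha_B(W)\le\max_{b\in B}\|\nabla F(b)+Wb\|$. In particular, $\alpha_B\le\beta_B$.*

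*(ii) For all $u,v\in\mathbb R^m$,*
$$|u^TWv|\le\alpha_B(W)\big(\|u\|\,\|v\|_{\tilde B}+\|u\|_{\tilde B}\,\|v\|\big).$$

*(iii) If some random vector in $B$ has covariance $\succeq VV^T$, then $\max_{b\in B}\|Nb+c\|\ge\|NV\|_F$ for all $N$ and $c$.*

*Proof* For (i), integrate $\nabla F+Wb$ along the segment from $b$ to $b'$ and use $(b'-b)^TW(b'-b)=0$. Quadratic functions $F$ give $\alpha_B\le\beta_B$.

For (ii), homogeneity allows us to assume $u=(b_1-b_2)/2$ and $v=(b_3-b_4)/2$ with $b_i\in B$. The points $(b_i+b_j)/2$, $i\in\{1,2\}$, $j\in\{3,4\}$, form a parallelogram in $B$ with sides $u$ and $v$. Summing (3) around it cancels $F$ and leaves $2|u^TWv|\le2a(\|u\|+\|v\|)$.

For (iii), note that $\mathbb E\|Nb+c\|^2\ge\operatorname{tr}(N\operatorname{Cov}(b)N^T)\ge\|NV\|_F^2$. $\square$

Thus $\alpha_B(W)>0$ for $W\neq0$, and $\gamma(B)\ge1$. The next theorem removes the program from the question.

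**Theorem 2** *It holds that $\gamma(B)-1\le\kappa(B)\le\gamma(B)+1$. The lower bound needs only programs with $H=I$, $\mathbb X=\mathbb R^n_+$, $AA^T=2I$ and unique multipliers.*

*Proof* *Upper bound.* Let $\Delta=\Delta(K,c)<\infty$, and let $W$ be the skew part of $K$. Divide a segment $[b,b']\subseteq B$ into equal pieces with nodes $b_j$, and pick $\lambda_j\in\Lambda^*(b_j)$ within distance $\Delta$ of $Kb_j+c$. Strong duality makes $-\lambda_j$ a subgradient of $f^*$ at $b_j$, so

$$-\lambda_j^T(b_{j+1}-b_j)\le f^*(b_{j+1})-f^*(b_j)\le-\lambda_{j+1}^T(b_{j+1}-b_j).$$

Summing and refining the division gives

$$\Big|f^*(b')-f^*(b)+(b'-b)^T\big(\tfrac12K(b+b')+c\big)\Big|\le\Delta\,\|b'-b\|.$$

This says that $f^*(b)+\frac12b^TKb+c^Tb$ is a $\Delta$-potential for $W$. Hence $\beta_B(W)\le\gamma(B)\Delta$. If $(N,c')$ solves (4), then $K-N$ is symmetric and

$$\Delta(K-N,\,c-c')\le(1+\gamma(B))\,\Delta.\tag{5}$$

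*Lower bound.* Fix $W\ne0$ and $a>\alpha_B(W)$. We first find a polynomial $F$ with $\|\nabla F(b)+Wb\|<a$ on $B$. For this step we may assume $0\in\operatorname{int}B$. By scaling, there are $s>1$, $a'<a$ and an $a'$-potential on $sB$. It is Lipschitz, and its gradient lies within $a'$ of $-Wb$ almost everywhere. Convolution with an even mollifier of small support preserves this bound on $B$. It remains to approximate the result in $C^1(B)$ by a polynomial.

Every polynomial is a finite sum of terms $p_j(v_j^Tb)$ with univariate polynomials $p_j$. On a compact interval, $p_j'$ is a uniform limit of linear combinations of functions $|\cdot-\,t|$. Thus $\nabla F$ is a uniform limit on $B$ of sums of terms $w\,v\,|v^Tb-t|$. The weight $w\in\mathbb R$ is absorbed by multiplying $(v,t)$ by $\operatorname{sgn}(w)\sqrt{|w|}$. We obtain a matrix $A_0$ and a vector $t$ such that, with entrywise absolute values,

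$$Y(b)\triangleq A_0\,|A_0^Tb-t|\qquad\text{satisfies}\qquad\|Y(b)+Wb\|\le a\ \text{ on }B.$$

For $\eta>0$ with $\eta\|A_0\|^2<1$, let $R=(I-\eta A_0A_0^T)^{1/2}$ and consider (1) with

$$H=I,\qquad\mathbb X=\mathbb R^n_+,\qquad A=\big[\sqrt{2\eta}\,A_0,\ R,\ -R\big],\qquad g=\big(\sqrt{2\eta}\,t,\,0,\,0\big).$$

Then $AA^T=2I$, and $x^*(\lambda)$ is the positive part of $-A^T\lambda-g$. With $y=-\lambda$, the identity $2\max\{s,0\}=s+|s|$ gives

$$Ax^*(\lambda)=y+\eta\,\big(Y(y)-A_0t\big).$$

Since $\eta Y$ is a contraction, the equation $Ax^*(\lambda)=b$ has exactly one solution for every $b$. So Assumption 2 holds with a unique multiplier. As $\eta\to0$, uniformly on $B$,

$$\lambda^*(b)=-b+\eta\,\big(Y(b)-A_0t\big)+O(\eta^2).$$

The affine map $-(I+\eta W)b-\eta A_0t$ is therefore within $\eta a+O(\eta^2)$ of $\lambda^*(b)$. By (4), every affine map with symmetric gain differs from this map by at least $\eta\beta_B(W)$ somewhere on $B$. Consequently

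$$\Delta_{\rm aff}\le\eta a+O(\eta^2),\qquad\Delta_{\rm sym}\ge\eta\,\big(\beta_B(W)-a\big)-O(\eta^2).$$

Let $\eta\to0$, then $a\to\alpha_B(W)$, and take the supremum over $W$. $\square$

**Remark 1** *Preconditioning does not repair these examples. Substituting $\lambda=Cv$ turns a gain $K$ into $C^{-1}KC^{-T}$, which is symmetric exactly when $K$ is. The constant $L^*$ becomes $\|C^TA\|^2=2\|C\|^2$, while distances shrink by a factor of at most $\|C\|$. Hence (2) does not decrease for any initialization.*

**Remark 2** *The symmetric gain in (5) is computed from $K$ and $B$ alone. Problem (4) is a second order cone program if $B$ is given by its vertices, and a semidefinite program if $B$ is an ellipsoid.*

*The upper bounds extend to lower dimensional sets, as they occur in predictive control, with $\dim B$ in place of $m$. Let $P$ be the orthogonal projector onto the span of $B-B$. The argument in that subspace gives a correction $N=PNP$ such that $PGP$ is symmetric, where $G=K-N$. The symmetric matrix $GP+PG^T-PGP$ agrees with $G$ on the subspace.*

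### 4.2 Upper Bounds

All bounds in this section start from the dual of (4). For $B=-B$, let $\mathcal T_B$ be the set of skew-symmetric matrices in $\operatorname{conv}\{hb^T\mid\|h\|\le1,\ b\in B\}$.

**Lemma 2** *If $B=-B$, then $\beta_B(W)=\max_{T\in\mathcal T_B}\langle W,T\rangle$. Every $T\in\mathcal T_B$ can be written as*

$$T=QJQ^T,\qquad J=-J^T,\qquad\|QJ\|_F\le1,\qquad QQ^T=\mathbb E\,bb^T,\tag{6}$$

*where $b$ is a random extreme point of $B$ taking finitely many values.*

*Proof* By symmetry of $B$, the choice $c=0$ is optimal in (4). So $\beta_B(W)$ is the distance from $W$ to the symmetric matrices in the norm $N\mapsto\max_{b\in B}\|Nb\|$. The dual unit ball is the convex hull above, and the annihilator of the symmetric matrices consists of the skew-symmetric ones. This proves the first claim.

Write $T=\sum_it_ih_ib_i^T$ as a convex combination with extreme points $b_i$. Let $Z$ and $R$ have the columns $\sqrt{t_i}\,h_i$ and $\sqrt{t_i}\,b_i$, so that $T=ZR^T$ and $\|Z\|_F\le1$. Put $Q=(RR^T)^{1/2}$ and $J=Q^+TQ^+$, where $Q^+$ is the pseudoinverse. The ranges of $T^T$ and of $T=-T^T$ lie in that of $Q$. Hence $T=QJQ$ and $QJ=Z(Q^+R)^T$. Finally, $\|Q^+R\|\le1$. $\square$

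#### 4.2.1 Ellipsoids and General Sets

**Theorem 3** *Every ellipsoid satisfies $\gamma(B)\le2$, and every convex body satisfies $\gamma(B)\le2\sqrt{2m}$.*

*Proof* Let $\mathcal E\subseteq\tilde B$ be a centered ellipsoid. We show that $\beta_{\mathcal E}(W)\le2\alpha_B(W)$.

Take a maximizer (6) for the body $\mathcal E$. Replacing $(Q,J)$ by $(QO,O^TJO)$ with a suitable orthogonal $O$, we may assume

$$J=\sum_k\theta_k\,\big(e_{2k-1}e_{2k}^T-e_{2k}e_{2k-1}^T\big).$$

Since $\|\cdot\|_{\mathcal E}^2$ is a quadratic form, the columns $q_j$ of $Q$ satisfy $\sum_j\|q_j\|_{\mathcal E}^2=\mathbb E\|b\|_{\mathcal E}^2\le1$. Also,

$$\sum_k\theta_k^2\big(\|q_{2k-1}\|^2+\|q_{2k}\|^2\big)=\|QJ\|_F^2\le1.$$

Lemma 1(ii) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\beta_{\mathcal E}(W)&=2\sum_k\theta_k\,q_{2k-1}^TWq_{2k}\\&\le2\alpha_B(W)\sum_k|\theta_k|\big(\|q_{2k-1}\|\,\|q_{2k}\|_{\mathcal E}+\|q_{2k-1}\|_{\mathcal E}\,\|q_{2k}\|\big)\le2\alpha_B(W).\end{aligned}$$

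If $B$ is an ellipsoid, take $\mathcal E=\tilde B$. In general, choose $\mathcal E$ by F1. Then some $N$ with skew part $W$ satisfies $\|Nu\|\le2\sqrt m\,\alpha_B(W)$ on $\tilde B$. So $NB$ has diameter at most $4\sqrt m\,\alpha_B(W)$, and the second part of F1 supplies the offset in (4). $\square$

#### 4.2.2 Rectangular Boxes

For other sets we replace parallelograms by stationary random curves. Given (6), let

$$y(t)=Qe^{tJ}\xi,\qquad y=y(0),\qquad\dot y=\dot y(0)=QJ\xi.$$

Since $e^{tJ}$ is orthogonal, the distribution of $y(t)$ does not depend on $t$. Moreover,

$$\mathbb E\,yy^T=\mathbb E\,bb^T,\qquad\mathbb E\,\dot yy^T=T,\qquad\mathbb E\|\dot y\|^2\le1.\tag{7}$$

The bound $\|y(t)-y\|\le|t|\,\|QJ\|\,\|\xi\|$ justifies dominated convergence as $t\to0$ below.

**Theorem 4** *Every rectangular box satisfies $\gamma(B)\le3$.*

*Proof* We may assume $B=\prod_i[-r_i,r_i]$. Take a maximizer (6), and let $s>0$. Put $\zeta_i(t)=s\,y_i(t)/r_i$ and $z_i(t)=r_i\sin\zeta_i(t)$. The curve $z(t)$ stays in $B$, and its distribution does not depend on $t$.

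Apply (3) to $z(0)$ and $z(t)$ and take expectations, so that the values of $F$ cancel. Dividing by $t$ and letting $t\to0$ yields

$$\langle W,\mathbb E\,\dot zz^T\rangle\le\alpha_B(W)\,\mathbb E\|\dot z\|\le s\,\alpha_B(W).\tag{8}$$

As $b$ is a vertex, $\varepsilon_i=b_i/r_i$ defines a random sign vector. The vector $\zeta$ has covariance $s^2\Omega$, where $\Omega=\mathbb E\,\varepsilon\varepsilon^T$. Gaussian integration by parts, with (7) and $T_{ii}=0$, gives

$$\mathbb E\,\dot z_iz_j=s^2\,T_{ij}\,\mathbb E[\cos\zeta_i\cos\zeta_j]=s^2e^{-s^2}\,T_{ij}\cosh(s^2\Omega_{ij}).$$

The matrix with entries $T_{ij}(\Omega_{ij})^k$ equals $\mathbb E[DTD]$, where $D$ is the product of $k$ independent copies of $\operatorname{diag}(\varepsilon)$. Sign changes preserve both $B$ and the Euclidean ball, so this matrix belongs to $\mathcal T_B=-\mathcal T_B$. By Lemma 2, its inner product with $W$ is at least $-\beta_B(W)$. For $k=0$, the inner product equals $\beta_B(W)$. Expanding the hyperbolic cosine in (8) therefore gives

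$$s^2e^{-s^2}\,(2-\cosh s^2)\,\beta_B(W)\le s\,\alpha_B(W).$$

With $s^2=1/2$ we obtain $\gamma(B)\le\sqrt{2e}/(2-\cosh\frac12)<3$. $\square$

#### 4.2.3 Centrally Symmetric Sets

For a box we folded the Gaussian curve into $B$. In general we leave the curve unchanged and extend the potential to the whole space.

**Theorem 5** *If $B=-B$, then $\bar\gamma(B)\le8\tau(B)$.*

*Proof* By invariance of $\tau$, it suffices to bound $\gamma(B)$. Let $a>\alpha_B(W)$, $r>0$ and $s_k=2^kr$. Scaling provides an $as_k$-potential $F_k$ on $s_kB$. We construct $4as_k$-potentials $G_k$ on $s_kB$, each extending the previous one, starting from $G_0=F_0$.

By (3), the difference $G_k-F_{k+1}$ is Lipschitz on $s_kB$ with constant $4as_k+as_{k+1}$. A real-valued Lipschitz function extends to $\mathbb R^m$ with the same constant. Add such an extension to $F_{k+1}$ to obtain $G_{k+1}$. Its constant is at most $4as_k+2as_{k+1}=4as_{k+1}$.

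The $G_k$ combine to a continuous function $G$ on $\mathbb R^m$. Choosing the smallest $k$ with $u,u'\in s_kB$ shows that

$$\big|G(u')-G(u)+(u'-u)^TWu\big|\le8a\max\{\|u\|_B,\|u'\|_B,r\}\,\|u'-u\|.$$

In particular, $G$ grows at most quadratically. Insert $u=y$ and $u'=y(t)$ for a maximizer (6), take expectations, divide by $t$ and let $t\to0$. By (7),

$$\beta_B(W)=\mathbb E\,\dot y^TWy\le8a\,\Big(\mathbb E\max\{\|y\|_B,r\}^2\Big)^{1/2}\le8a\sqrt{\tau(B)^2+r^2}.$$

Let $r\to0$ and $a\to\alpha_B(W)$. $\square$

### 4.3 Lower Bounds

Suppose that all chords of $B$ parallel to some subspace are short, although $B$ is widely spread in these directions. A nonlinear potential can recenter a rotation in each slice separately, while an affine map has to serve all slices at once. Stretching the remaining directions makes the recentering cheap.

**Lemma 3** *Let $V\in\mathbb R^{m\times k}$, $k\ge2$, and $\ell>0$. Assume that*

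*(i) some random vector in $B$ has covariance $\succeq VV^T$,*

*(ii) $Vz\in B-B$ implies $\|z\|\le\ell$.*

*Then $\bar\gamma(B)\ge\sqrt{k-1}/\ell$.*

*Proof* Both assumptions survive the deletion of a column, so it suffices to prove $\bar\gamma(B)\ge\sqrt k/\ell$ for even $k$. By (ii), $V$ is injective. After a linear change of coordinates, it consists of the first $k$ columns of $I$. Write $b=(u,w)\in\mathbb R^k\times\mathbb R^{m-k}$.

Fix $\ell'>\ell$. By (ii) and compactness, there is $\delta>0$ such that points of $B$ with $\|w-w'\|<\delta$ satisfy $\|u-u'\|\le\ell'$. Choose finitely many $(u_j,w_j)\in B$ such that the open $\delta$-balls around the $w_j$ cover the projection of $B$. With a subordinate smooth partition of unity $\chi_j$, put $\phi(w)=\sum_j\chi_j(w)u_j$. Then $\|u-\phi(w)\|\le\ell'$ on $B$.

Let $J\in\mathbb R^{k\times k}$ be skew-symmetric and orthogonal. For $M>0$ put

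$$C_M=\operatorname{diag}(I,MI),\qquad W=\operatorname{diag}(J,0),\qquad F(u,v)=-u^TJ\phi(v/M).$$

At a point $b=(u,Mw)$ of $C_MB$ we have, with $\phi'$ the Jacobian of $\phi$,

$$\nabla F(b)+Wb=\Big(J\big(u-\phi(w)\big),\ -M^{-1}\phi'(w)^TJ^Tu\Big).$$

Lemma 1(i) gives $\alpha_{C_MB}(W)\le\ell'+O(1/M)$.

Since $C_MV=V$, assumption (i) also holds for $C_MB$. Every $N$ with skew part $W$ satisfies $\|NV\|_F\ge\|V^TNV\|_F\ge\|J\|_F=\sqrt k$. Hence $\beta_{C_MB}(W)\ge\sqrt k$ by Lemma 1(iii). Let $M\to\infty$ and then $\ell'\to\ell$. $\square$

We will use the random vector in $S_m$ that equals $0$ with probability $1/2$ and each $e_i$ with probability $1/(2m)$. Its covariance is

$$\frac1{2m}I-\frac1{4m^2}\mathbf 1\mathbf 1^T\succeq\frac1{4m}I.\tag{9}$$

**Theorem 6** *If $1\le p\le2$ and $S_m\subseteq B\subseteq B_p$, then $\bar\gamma(B)\gtrsim m^{1/p-1/2}$. If $2\le p\le\infty$, then $\bar\gamma(B_p)\gtrsim\sqrt{\min\{p,\log m\}}$.*

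*Proof* As $\bar\gamma\ge1$, we may assume $m\ge25$.

For $p\le2$, let the columns of $2\sqrt m\,V$ be an orthonormal basis of the subspace in F2. Assumption (i) of Lemma 3 follows from (9). If $Vz\in B-B$, then

$$\|z\|=2\sqrt m\,\|Vz\|\lesssim\|Vz\|_1\le2m^{1-1/p}.$$

Lemma 3 with $k=\lfloor m/2\rfloor$ proves the first claim.

For $p\ge2$, let $k=\lfloor\min\{p,\log_5m\}\rfloor$. The unit sphere of $\mathbb R^k$ has a $1/2$-net $v_1,\dots,v_q$ with $q\le5^k\le m$. Put $b_j=\operatorname{sgn}(v_j^T\xi)/5$ for $j\le q$, and $b_j=0$ otherwise. This random vector is centered and lies in $B_p$, because $k\le p$.

The matrix $V=\mathbb E\,b\xi^T$ satisfies (i), since $\mathbb E\,bb^T-VV^T$ is the covariance of $b-V\xi$. Its nonzero rows are $\frac15\sqrt{2/\pi}\,v_j^T$. Thus $\|Vz\|_p\ge\|Vz\|_\infty\gtrsim\|z\|$, and (ii) holds with $\ell\lesssim1$. $\square$

The same lemma shows that Theorem 5 is nearly sharp for every centrally symmetric set.

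**Theorem 7** *If $B=-B$, then $\tau(B)\lesssim\bar\gamma(B)\log^2m$.*

*Proof* Positive definite matrices are dense among the matrices $\Sigma$ in Definition 2. After a linear map, we may thus assume that a symmetrically distributed random vector in $B$ has covariance $I$, and that $\tau(B)^2\le2\,\mathbb E\|\xi\|_B^2$. Then $\sigma_B(u)\ge\|u\|$ for all $u$, so $\|\cdot\|_B\le\|\cdot\|$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|\xi\|_B\le1$, hence $\tau(B)\lesssim1+\mathbb E\|\xi\|_B$.

Let $\xi_X$ denote the orthogonal projection of $\xi$ onto a subspace $X$. We claim that every $X$ of dimension $k\ge8$ has an orthogonal decomposition $X_1\oplus X_2$ with

$$\dim X_2=\lfloor k/2\rfloor,\qquad\mathbb E\|\xi_{X_1}\|_B\lesssim\bar\gamma(B)\log m.\tag{10}$$

Apply F3 to $D=B\cap X$. Let $X_2$ be spanned by eigenvectors for the $\lfloor k/2\rfloor$ smallest eigenvalues of $U$, and let $X_1$ be its complement in $X$. Scale $U$ so that $U\preceq I$ on $X_2$ and $U\succeq I$ on $X_1$. Put $\omega=\mathbb E\,\sigma_D(U^{-1}\xi_X)$. The expectation of a convex function of a centered Gaussian vector increases with the covariance, so

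$$\mathbb E\|\xi_{X_1}\|_B\le\mathbb E\|U\xi_X\|_B\lesssim\frac{k\log m}{\omega},\qquad\mathbb E\,\sigma_{B\cap X_2}(\xi_{X_2})\le\omega.$$

By F4, the body $B\cap X_2$ has a section of dimension at least $\lfloor k/2\rfloor/2$ and radius $\lesssim\omega/\sqrt k$. Apply Lemma 3 with an orthonormal basis of the span of this section as the columns of $V$. This gives $\bar\gamma(B)\gtrsim k/\omega$ and proves (10).

Start with $X=\mathbb R^m$ and repeat the decomposition on $X_2$. After at most $\log_2m$ steps the dimension is below 8, and the remaining part contributes at most $\sqrt8$ to $\mathbb E\|\xi\|_B$. The triangle inequality completes the proof. $\square$

### 4.4 The Unit Simplex

The sets produced by Lemma 3 may be very elongated. We now show that almost the full loss occurs without any stretching. For an index set $\mathcal I$, let $W_{\mathcal I}$ be the corresponding principal submatrix.

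**Theorem 8** *If $S_m\subseteq B\subseteq B_1$, then $\gamma(B)\asymp\sqrt{m/\log m}$.*

*Proof* *Lower bound.* Let $W$ be skew-symmetric with independent random signs above the diagonal. For unit vectors $u,v$ we have $\sum_{i<j}(u_iv_j-u_jv_i)^2\le1$. Hoeffding's inequality therefore gives $\mathbb P(u^TWv>s)\le e^{-s^2/2}$.

If $|\mathcal I|=k$, then $\|W_{\mathcal I}\|$ is at most twice the maximum of $u^TW_{\mathcal I}v$ over pairs from a $1/4$-net of the unit sphere with at most $9^k$ points. With $s^2=2k\log(162m)$, the union bound over all index sets and pairs is at most

$$\sum_{k=1}^m(81m)^k(162m)^{-k}<1.$$

So we can fix $W$ such that

$$\|W_{\mathcal I}\|\le\sqrt{8\,|\mathcal I|\log(162m)}\qquad\text{for all }\mathcal I.\tag{11}$$

By (9) and Lemma 1(iii), $\beta_B(W)\ge\|W\|_F/(2\sqrt m)=\frac12\sqrt{m-1}$.

To bound $\alpha_B(W)$, consider

$$\psi(s,t)=\operatorname{sgn}(st)\,(|s|-|t|)\min\{|s|,|t|\}.$$

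This function is continuously differentiable, satisfies $\psi(s,t)=-\psi(t,s)$, and has $\partial_s\psi+t=2\operatorname{sgn}(t)\min\{|s|,|t|\}$. For $F(b)=\sum_{i<j}W_{ij}\psi(b_i,b_j)$ it follows that

$$\big(\nabla F(b)+Wb\big)_i=2\sum_jW_{ij}\operatorname{sgn}(b_j)\min\{|b_i|,|b_j|\}.$$

Put $\mathcal I(t)=\{i\mid|b_i|>t\}$. The minimum above is the length of the set of $t>0$ with $i,j\in\mathcal I(t)$. By (11),

$$\|\nabla F(b)+Wb\|\le2\int_0^\infty\|W_{\mathcal I(t)}\|\sqrt{|\mathcal I(t)|}\,dt\lesssim\sqrt{\log m}\int_0^\infty|\mathcal I(t)|\,dt=\sqrt{\log m}\,\|b\|_1.$$

Hence $\alpha_B(W)\lesssim\sqrt{\log m}$, which proves the lower bound.

*Upper bound.* Let $W$ be any skew-symmetric matrix with $\alpha_B(W)=1$. Since $\tilde B\supseteq\frac12B_1$, Lemma 1(ii) applied to indicator vectors shows that the entries of any $k\times k$ submatrix sum to at most $4k^{3/2}$. Thus $|W_{ij}|\le4$, and no $k\times k$ submatrix has all its entries above $4/\sqrt k$.

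Let $|\mathcal I|=q$. By F5 and skew-symmetry, at most $2q(2m^{1-1/k}+k)$ entries of $W_{\mathcal I}$ have a square above $16/k$. Summing over the levels $k\le l\triangleq\lceil\log m\rceil$ gives

$$\|W_{\mathcal I}\|_F^2\le\frac{16q^2}{l}+\sum_{k=2}^l\Big(\frac{16}{k-1}-\frac{16}k\Big)\,2q\,\big(2m^{1-1/k}+k\big)\lesssim\frac{qm}{\log m},$$

where we used $m^{-1/k}\le2k^2/\log^2m$.

So every principal submatrix has a column of squared norm $\lesssim m/\log m$. Remove such indices one at a time and number them in the order of removal. Then $\sum_{i>j}W_{ij}^2\lesssim m/\log m$ for all $j$. Let $N$ be twice the lower triangular part of $W$. Its skew part is $W$, and $\max_{b\in B_1}\|Nb\|$ is its largest column norm. Therefore $\beta_B(W)\lesssim\sqrt{m/\log m}$. $\square$

*Proof of Theorem 1* Theorem 2 and $\kappa\ge1$ give $\gamma/2\le\kappa\le1+\gamma\le2\gamma$, also for the restricted class of programs. S1 follows from Theorem 3 and from Theorem 6 with $B=S_m$, $p=1$. S2 follows from Theorems 3 and 4, S3 from Theorems 5 and 7, and S5 from Theorem 8.

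The lower bounds in S4 are Theorem 6. The upper bounds follow from S3 and the standard estimates of $\tau(B_p)$, which we recall. For $p\le2$ we have $\operatorname{tr}\Sigma\le1$ in Definition 2, so $\tau(B_p)\le m^{1/p-1/2}$. For $2\le p<\infty$, Jensen's inequality gives $\sum_i\Sigma_{ii}^{p/2}\le1$, so $\tau(B_p)\le(\mathbb E|\xi_1|^p)^{1/p}\le\sqrt p$. For $p>q\triangleq\max\{2,\log m\}$, the $p$-norm and the $q$-norm agree within a factor $e$, so $\tau(B_p)\le e\sqrt q$. $\square$

## 5 Discussion

On ellipsoids, symmetric gains lose only a constant factor, under every preconditioner. On coordinate boxes the same holds under diagonal preconditioners, but not under general ones. On general polytopes, the search for a good initialization should include nonsymmetric gains. This is compatible with the analysis of Richter et al (2013). The completion of squares behind their Theorem 3,

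$$\|\lambda-Kb-c\|^2+\nu\lambda^Tb=\big\|\lambda-(K-\tfrac\nu2I)b-c\big\|^2+\nu\,b^T(K-\tfrac\nu4I)b+\nu\,c^Tb,$$

holds for every $K$, so their semidefiniteness conditions can be placed on $(K+K^T)/2$.

Our lower bounds are asymptotic in $m$, and we have not controlled the number of variables of the programs that realize them. These programs also have well conditioned duals, so a certificate that exploits strong concavity would be much less sensitive to the initial distance than (2). It would be interesting to know the price of symmetry for programs with the stage structure of predictive control. We have also left undetermined the best constants in S2, and whether the logarithmic factor in S3 can be removed.
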